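# A short proof of the limit expressions for the risk of James-Stein estimators

Claude

*Autonomous unpublished manuscript*

Abbreviated title: SHORT PROOF OF LIMIT EXPRESSIONS

Key words and phrases: James-Stein estimator, positive part, quadratic loss, high dimension.

AMS subject classification: Primary 62C99, secondary 62F10.

## ABSTRACT

For $X\sim N_p(\theta,I)$, Casella and Hwang showed that the relative risks of the James-Stein estimator and of its positive part both tend to $c/(c+1)$ when $p\to\infty$ and $|\theta|^2/p\to c<\infty$. The two results are proved here by a single short argument. An algebraic identity, the same for both estimators, makes the loss linear in the shrinkage factor, and the Cauchy-Schwarz inequality then gives the limit.

## 1. INTRODUCTION

Casella and Hwang (1982) found how much risk is saved by James-Stein shrinkage in high dimensions. Their proof uses integration by parts, a recursion for non-central chi-square expectations, and Jensen's inequality. The positive part estimator needs a second argument, with a truncated risk formula and a correlation inequality.

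Other routes are known. The formula of James and Stein (1961), which writes the risk as a Poisson mixture, gives the limit by bounded convergence, but only for the untruncated estimator. One can also make rigorous the heuristic of Stein (1956) that $|X|^2$ is close to $p+|\theta|^2$, by taking limits in probability in the expanded loss and then checking uniform integrability. Beran (1995, 1996) develops asymptotics in the dimension for Stein estimators, and Srinath and Venkataramanan (2018, Corollary 1) prove concentration of the positive part loss.

The proof given here is closest to these arguments on the loss. It borrows Stein's heuristic, and the familiar splitting of $X$ along and orthogonal to $\theta$ (see Brown and Zhao 2012). What it adds is Lemma 1, which removes the cross term and the squared shrinkage factor from the loss of both estimators at once. After that, no risk formula, non-central distribution theory or convergence theorem is needed. The lemma is a special case of Stewart's theorem in plane geometry, though I have not seen it used for this problem.

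Let $X=\theta+Z$, where $Z\sim N_p(0,I)$ and $p\ge3$. The risk of an estimator $\delta$ is $R(\theta,\delta)=E|\delta(X)-\theta|^2$, so that $R(\theta,X)=p$. Write

$$n=p-2,\qquad \lambda=|\theta|^2,\qquad S=|X|^2 .$$

Both estimators have the form $\delta=(1-a)X$. The James-Stein estimator $\delta^{js}$ has $a=n/S$, and its positive part $\delta^+$ has $a=\min(1,n/S)$.

**LEMMA 1:** For $\delta=\delta^{js}$ or $\delta=\delta^+$, and every $X\neq0$,

$$|\delta-\theta|^2=a\lambda+(1-a)\,(|Z|^2-n). \tag{1.1}$$

*Proof:* Either $aS=n$ or $a=1$, and in both cases $(1-a)^2S=(1-a)(S-n)$. Hence

$$|\delta-\theta|^2=\lambda+(1-a)(S-n-2\theta'X).$$

Now substitute $S-2\theta'X=|Z|^2-\lambda$. Q.E.D.

## 2. THE LIMIT OF THE RISK RATIO

The limit can be read from (1.1). The term $|Z|^2-n$ is only of order $\sqrt p$, and $a$ is close to $n/(n+\lambda)$, so the loss is close to $n\lambda/(n+\lambda)$. The following theorem bounds the error, and contains Theorems 1 and 2 of Casella and Hwang.

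**THEOREM 1:** Let $X\sim N_p(\theta,I)$, and let $\delta$ be $\delta^{js}$ or $\delta^+$. For $p\ge7$ and every $\theta$,

$$E\left|\,|\delta-\theta|^2-\frac{n\lambda}{n+\lambda}\right|\le10\sqrt{p+\lambda}. \tag{2.1}$$

Consequently, if $|\theta|^2/p\to c\in[0,\infty)$ as $p\to\infty$, then

$$\lim_{p\to\infty}\frac{R(\theta,\delta)}{R(\theta,X)}=\frac{c}{c+1}.$$

*Proof:* Put $b=n/(n+\lambda)$, $U=|Z|^2-n$ and $V=S-n-\lambda=U+2\theta'Z$. Since $b\le1$, truncation at 1 cannot move $n/S$ away from $b$. So for either estimator

$$|a-b|\le\left|\frac nS-b\right|=\frac nS\cdot\frac{|V|}{n+\lambda}, \tag{2.2}$$

and Lemma 1 gives

$$\Big|\,|\delta-\theta|^2-b\lambda\Big|=\big|(a-b)\lambda+(1-a)U\big|\le\frac nS\,|V|+\Big(1+\frac nS\Big)|U|. \tag{2.3}$$

The variable $U$ has mean 2 and variance $2p$, and is uncorrelated with $\theta'Z$ by the symmetry $Z\mapsto-Z$. Thus

$$EU^2\le EV^2=2p+4+4\lambda\le4(p+\lambda).$$

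Also, $S$ is at least the squared length of the projection of $X$ on a hyperplane orthogonal to $\theta$, which is a central $\chi^2_{p-1}$ variable. For $p\geq 7$, therefore,

$$E\Big(\frac nS\Big)^2\le n^2E(\chi^2_{p-1})^{-2}=\frac{(p-2)^2}{(p-3)(p-5)}\le4 .$$

By the Cauchy-Schwarz inequality, the right side of (2.3) has expectation at most $(2+3)\cdot2\sqrt{p+\lambda}$. This is (2.1). Finally, divide by $p=R(\theta,X)$. If $\lambda/p\to c$, then $b\lambda/p\to c/(c+1)$ and $\sqrt{p+\lambda}/p\to0$. Q.E.D.

The bound (2.1) controls the loss itself, and not only its mean, but it is too crude for numerical work. When $\lambda/p$ is bounded, it locates the risk ratio to within $O(p^{-1/2})$. The bounds that Casella and Hwang obtain for $\delta^{js}$ in the course of their proof have width $O(p^{-1})$, and remain the ones to use in moderate dimensions.

The same estimates cover the case $\lambda/p\to\infty$. By (2.2),

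$$Ea\le\frac{n+4\sqrt{p+\lambda}}{n+\lambda}\to0 .$$

Since $|\delta-X|^2=a^2S\le na$, it follows that $E|\delta-X|^2/p\to0$. By the triangle inequality in $L^2$, the risk ratio tends to 1.

## 3. THE POSITIVE PART ESTIMATOR WITHOUT NORMALITY

Theorem 1 already settles both normal cases. With Lemma 1, however, the positive part estimator is the easier of the two. Its shrinkage factor is bounded, so the inverse moment of $S$ can be dispensed with, and normality along with it. At $X=0$ we set $a=1$, for which (1.1) still holds.

**THEOREM 2:** Let $X=\theta+Z$, where the coordinates of $Z$ are independent draws from a fixed distribution with mean 0 and variance 1. If $|\theta|^2/p\to c\in[0,\infty)$ as $p\to\infty$, then

$$\lim_{p\to\infty}\frac{R(\theta,\delta^+)}{R(\theta,X)}=\frac{c}{c+1}.$$

*Proof:* Keep $b$, $U$ and $V$ as above. If $S\ge n$, then (2.2) gives $|a-b|\le|V|/(n+\lambda)$. If $S<n$, the same bound holds, because $a-b=\lambda/(n+\lambda)$ and $V<-\lambda$. Since $0\le a\le1$, Lemma 1 yields

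$$\Big|\,|\delta^+-\theta|^2-b\lambda\Big|\le|V|+|U|\le2|U|+2|\theta'Z| .$$

Here $E|U|=o(p)$ by the law of large numbers in $L^1$, and $E|\theta'Z|\le\sqrt\lambda=o(p)$. Take expectations and divide by $R(\theta,X)=p$. Q.E.D.

## REFERENCES

Beran, R. (1995). Stein confidence sets and the bootstrap. *Statist. Sinica*, 5, 109-127.

Beran, R. (1996). Stein estimation in high dimensions: a retrospective. In *Research Developments in Probability and Statistics* (E. Brunner and M. Denker, eds.), VSP, Utrecht, 91-110.

Brown, L. D. and Zhao, L. H. (2012). A geometrical explanation of Stein shrinkage. *Statist. Sci.*, 27, 24-30.

Casella, G. and Hwang, J. T. (1982). Limit expressions for the risk of James-Stein estimators. *Canad. J. Statist.*, 10, 305-309. Theorem numbers and descriptions above follow the report version, BU-766-M, Biometrics Unit, Cornell University.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, 1, 361-379.

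Srinath, K. P. and Venkataramanan, R. (2018). Cluster-seeking James-Stein estimators. *IEEE Trans. Inform. Theory*, 64, 853-874. arXiv:1602.00542.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.*, 1, 197-206.
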